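\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title[A reverse Lebesgue inequality]{A Reverse Lebesgue Inequality for Univariate Polynomial Least Squares under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_m^nf$ be the least squares polynomial of degree at most $m$ fitted to exact values of $f$ at $n$ i.i.d.\ points on the line, where $1\le m\le n-2$. The Lebesgue function of $P_m^n$ is defined by the worst data. We show that it governs the error of every individual function. If the sampling measure has a H\"older continuous distribution function and tails decaying at least like a power, then for every Borel function $f$ the error at a new sample point equals the Lebesgue function times the residual of the fit, up to a factor polynomial in $n$, with probability $1-O(1/n)$.

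This turns instability into divergence. Assume $n/(m\log m)\to\infty$. For uniform sampling, the critical rate for $L^2$ convergence in probability is $n\asymp m^2/\log m$ for every H\"older continuous function that is not $C^\infty$ in $(-1,1)$, and at lower algebraic rates only functions with interior Gevrey regularity can be recovered. Analogous results hold for Jacobi weights with $\max\{\alpha,\beta\}>-1/2$. For Gaussian sampling with $n\le e^{cm}$, where $c>0$ is an absolute constant, the approximations diverge along a subsequence for every square integrable function that is not entire.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\rho$ be a probability measure on $\RR$ without atoms, and let $x_1,\dots,x_n$ be i.i.d.\ with law $\rho$. Write $\|\cdot\|$ for the $L^2(\rho)$ norm, and
\[
\|f\|_{n,2}:=\Big(\frac1n\sum_{i=1}^n|f(x_i)|^2\Big)^{1/2},\qquad
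\|f\|_{n,\infty}:=\max_{1\le i\le n}|f(x_i)|.
\]
Let $\PP_m$ be the space of real polynomials of degree at most $m<n$. The least squares approximation of a real Borel function $f$ and its \emph{residual} are
\[
P_m^nf:=\mathop{\arg\min}_{p\in\PP_m}\|f-p\|_{n,2},\qquad
R_m^n(f):=\|f-P_m^nf\|_{n,\infty}.
\]
The data contain no noise and the arithmetic is exact. The sensitivity of $P_m^n$ is measured by its \emph{Lebesgue function} and its \emph{condition number},
\[
\Lambda(x):=\sup_{\|h\|_{n,\infty}\le1}|P_m^nh(x)|,\qquad
\kappa_2:=\sup_{\|h\|_{n,2}\le1}\|P_m^nh\|.
\]
When $\rho$ is supported on $[-1,1]$, we write $\|\cdot\|_\infty$ for the supremum norm there and put $\kappa_\infty:=\|\Lambda\|_\infty$. Lebesgue's inequality then reads
\begin{equation}\label{eq:leb}
|f(x)-P_m^nf(x)|\le(1+\Lambda(x))\inf_{p\in\PP_m}\|f-p\|_\infty,\qquad x\in[-1,1].
\end{equation}

\subsubsection{Stability and the sampling rate}
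A \emph{modified Jacobi measure} is a probability measure on $[-1,1]$ of the form
\begin{equation}\label{eq:jac}
d\rho=g(x)(1-x)^\alpha(1+x)^\beta dx,\qquad \alpha,\beta>-1,\quad 0<c_1\le g\le c_2.
\end{equation}
We put $\gamma:=\max\{\alpha,\beta\}$. For $\gamma>-1/2$, the theorem of Cohen, Davenport and Leviatan \cite{CDL} shows that $\kappa_2$ is bounded with high probability once $n/\log n\ge Cm^{2(1+\gamma)}$. Xu and Zhang proved that this exponent cannot be lowered.

\begin{theorem}[\cite{XZ}]\label{thm:XZ}
Let $\rho$ be as in \eqref{eq:jac} with $g$ constant and $\gamma>-1/2$. Let $m<n$ and $n\asymp m^{1/\tau}$, where $\frac1{2(1+\gamma)}<\tau\le1$, and let $0<s<2(1+\gamma)\tau-1$. There is $c>0$ such that, with probability $1-O(n^{-s})$,
\[
\kappa_2\ge c\,n^{-(1+\gamma)\tau}e^{cn^r},\qquad r=\frac{2(1+\gamma)\tau-1-s}{1+2\gamma}.
\]
\end{theorem}

This is the random counterpart of the deterministic bounds in \cite{CR,APS}, which underlie the impossibility theorem of \cite{PTK} and its extensions. Exact exponential rates for condition numbers of Vandermonde matrices are given in \cite{SU}. For Gaussian sampling and Hermite polynomials, sample sizes exponential in $m$ appear in \cite{HD}, and Glasserman and Yu \cite{GY} showed that a related regression estimator needs them in the worst case. The survey \cite[\S7.3]{Adcock} describes the Hermite case as poorly understood.

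\subsubsection{From instability to divergence}
A large condition number means that \emph{some} data vector, chosen after the points are known, is strongly amplified. Independent noise is amplified too; see for instance \cite{Mourtada}. Neither fact says what happens to the exact samples of a given function, since these might be almost orthogonal to the few unstable directions. Yet divergence for particular functions is what is seen in computations \cite{BX,MNST}, and these computations were the motivation for \cite{XZ}.

The classical divergence theorems for interpolation do not settle this. They treat special functions, as in Bernstein's theorem on $|x|$ \cite{Bernstein}, or they construct a bad function from the nodes \cite{EV}. Indeed, for fixed nodes no statement about all functions is possible. If $n\ge m+2$, take a continuous $f$ with $\|f\|_\infty=\|f\|_{n,\infty}=1$ whose sample vector is orthogonal to $\PP_m$. Then $P_m^nf=0$, so both the residual and the uniform error equal $1$, however large the condition number is. Random points, on the other hand, are drawn after $f$ has been fixed. This suggests two questions.

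\smallskip
\textbf{Question I.} \emph{Under random sampling, can any function escape the worst-case amplification?}

\smallskip
\textbf{Question II.} \emph{For a given function $f$, what sampling rate is needed for $P_m^nf$ to converge to $f$?}

\subsection{Our contribution}

\subsubsection{Answer for Question I}
Let $A\ge1$ and $0<a\le1$. We call a probability measure $\rho$ on $\RR$ \emph{$(A,a)$-regular} if
\[
\rho(I)\le A|I|^a\quad\text{for every interval }I,\qquad
\rho(\{|x|>t\})\le At^{-a}\quad\text{for every }t>0.
\]
Modified Jacobi measures, Gaussian and gamma laws, and the Cantor measure are all regular for suitable $A$ and $a$. Our main theorem says that, up to polynomial factors, no function escapes.

\begin{theorem}\label{thm:main}
Let $\rho$ and $\nu$ be $(A,a)$-regular, let $1\le m\le n-2$ and $0<\delta<1$, and put $M:=(An/\delta)^{80/a}$. Let $x_0$ have law $\nu$ and be independent of the samples. Then the following hold for every Borel function $f:\RR\to\RR$.
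\begin{enumerate}
\item[(i)] With probability at least $1-\delta$,
\[
|f(x_0)-P_m^nf(x_0)|\ge M^{-1}\Lambda(x_0)\,R_m^n(f).
\]
\item[(ii)] If $\nu=\rho$, then with probability at least $1-\delta-\frac1{n+1}$,
\[
|f(x_0)-P_m^nf(x_0)|\le M\,\Lambda(x_0)\,R_m^n(f).
\]
\end{enumerate}
\end{theorem}

No smoothness or integrability of $f$ is assumed, and $f$ may depend on $m$ and $n$. Both $\Lambda$ and $R_m^n(f)$ can be computed from the data. We have not optimized the exponent $80$, because in the applications $\Lambda$ is exponentially large. The term $\frac1{n+1}$ has the correct order: if $f$ is the indicator of a set of measure $1/n$, then with probability $\asymp1/n$ the residual is $0$ and the error at $x_0$ is $1$.

\begin{corollary}\label{cor:norm}
Let $\rho$ be supported on $[-1,1]$ and satisfy $A^{-1}|I|^{1/a}\le\rho(I)\le A|I|^a$ for all intervals $I\subset[-1,1]$. There is $C=C(A,a)$ such that for $1\le m\le n-2$, $0<\delta<1$ and every Borel function $f$,
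\[
\|f-P_m^nf\|\ge(\delta/n)^{C}\max\{\kappa_2,\kappa_\infty\}\,R_m^n(f)
\]
with probability at least $1-\delta$.
\end{corollary}

Every modified Jacobi measure satisfies this hypothesis for suitable $A$ and $a$. We are not aware of an earlier lower bound of this kind that holds for all functions.

\subsubsection{Answer for Question II}
Now let $f$ be fixed, $m\to\infty$ and $n=n(m)$. We say that $P_m^nf$ \emph{converges} if $\|f-P_m^nf\|\to0$ in probability. We say that it \emph{diverges} if $\|f-P_m^nf\|\to\infty$ in probability along some deterministic subsequence of degrees. In the latter case $\limsup_m\|f-P_m^nf\|=\infty$ almost surely, however the samples for different $m$ are coupled. Saying that $f$ is not in a smoothness class means that it does not agree almost everywhere with a member of that class. Put $e_m(f):=\inf_{p\in\PP_m}\|f-p\|$.

\begin{theorem}\label{thm:rate}
Let $\rho$ be a modified Jacobi measure with $\gamma>-1/2$, let $f\in L^2(\rho)$, and assume $n/(m\log m)\to\infty$. Put
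\[
N_m:=\frac{m^{2(1+\gamma)}}{(\log m)^{1+2\gamma}}.
\]
\begin{enumerate}
\item[(i)] For each $s>0$ there is $C=C(\rho,s)$ such that $P_m^nf$ converges whenever $e_m(f)=O(m^{-s})$ and $n\ge CN_m$.
\item[(ii)] For each integer $k\ge0$ there is $c=c(\rho,k)>0$ such that $P_m^nf$ diverges whenever $f\notin C^k(-1,1)$ and $n\le cN_m$.
\end{enumerate}
\end{theorem}

Thus, in this range of $n$, all H\"older continuous functions that are not $C^\infty$ in $(-1,1)$ have the same critical rate, up to constants. For uniform sampling it is $n\asymp m^2/\log m$.

In the range of Theorem \ref{thm:XZ} with $\tau<1$, we can identify the smoothness needed for convergence. For an interval $U$, the Gevrey class $G^\sigma(U)$ consists of the smooth functions $f$ such that, for each compact $J\subset U$, $\sup_J|f^{(k)}|\le C_J^{k+1}(k!)^\sigma$ for all $k\ge0$.

\begin{theorem}\label{thm:gevrey}
Let $\rho$ be a modified Jacobi measure with $\gamma>-1/2$. Let $n\asymp m^{1/\tau}$ with $\frac1{2(1+\gamma)}<\tau<1$, and put
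\[
\sigma:=\frac{(1+2\gamma)\tau}{2(1+\gamma)\tau-1}>1.
\]
Then $\log\kappa_2\asymp m^{1/\sigma}$ with probability tending to one, and the following hold.
\begin{enumerate}
\item[(i)] If $f\in L^2(\rho)$ and $f\notin G^\sigma(-1,1)$, then along a subsequence
\[
\frac{\log\|f-P_m^nf\|}{\log\kappa_2}\to1\quad\text{in probability}.
\]
\item[(ii)] If $f\in G^{\sigma'}[-1,1]$ with $1\le\sigma'<\sigma$, then $\|f-P_m^nf\|_\infty\to0$ in probability.
\end{enumerate}
\end{theorem}

For Gaussian sampling, even analyticity does not prevent divergence.

\begin{theorem}\label{thm:hermite}
Let $\rho$ be the standard Gaussian measure. There is an absolute constant $c>0$ such that, if $n/(m\log m)\to\infty$ and $n\le e^{cm}$, then $P_m^nf$ diverges for every $f\in L^2(\rho)$ that is not entire. More precisely, $\Pr(\|f-P_m^nf\|\ge e^m)\to1$ along a subsequence.
\end{theorem}

This is sharp up to the value of $c$, since a standard moment bound gives convergence for all $f\in L^2(\rho)$ when $n\ge10^m$ (Remark \ref{rem:hermite}). The subsequence in Theorem \ref{thm:rate} cannot be avoided in general, but it is not needed for $f(x)=|x|$ (Remark \ref{rem:abs}).

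The idea behind Theorem \ref{thm:main}(i) is as follows. Adding a sample at $y$ moves the fitted polynomial by a multiple of a reproducing kernel $K(\cdot,y)$. The function $f$ controls the multiple, but it has no influence on the direction. We show that the direction turns as $y$ varies, at a speed that is at worst polynomially small. Hence this step is unlikely to cancel the contribution of the other samples.

Conditioning on all samples but one is a familiar device in random matrix theory \cite{SST}. Part (ii) uses the rank argument of conformal prediction \cite{VGS}. The proof depends on the zeros of the kernel being real, and all our results are univariate.

\subsection{Organization}
Section \ref{sec:pre} collects notation and classical facts. Section \ref{sec:ker} contains the deterministic estimates for the kernel. Section \ref{sec:main} proves Theorem \ref{thm:main} and Corollary \ref{cor:norm}. Section \ref{sec:size} estimates the condition number and the residual separately, and Section \ref{sec:app} combines these estimates to prove Theorems \ref{thm:rate}--\ref{thm:hermite}.

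\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Positive constants $c,C$ may change from line to line. For a compact interval $J$ we write $\|f\|_{\infty,J}:=\sup_J|f|$. The notation $J'\Subset J$ means that $J'$ is a compact interval in the interior of $J$. The Chebyshev polynomial of degree $d$ is $T_d$. The sample set $S:=\{x_1,\dots,x_n\}$ has $n$ elements almost surely.

\subsection{The discrete reproducing kernel}
For a finite set $Y\subset\RR$ with $\#Y\ge m+1$, put $\langle f,h\rangle_Y:=\sum_{y\in Y}f(y)h(y)$, with seminorm $\|\cdot\|_Y$. Let $K_Y$ be the reproducing kernel of $\PP_m$ for this inner product. The least squares fit on $Y$ is $P_Yf=\sum_{y\in Y}f(y)K_Y(\cdot,y)$. We set
\[
D_Y(x):=K_Y(x,x)^{1/2}=\|K_Y(\cdot,x)\|_Y=\max_{0\ne p\in\PP_m}\frac{|p(x)|}{\|p\|_Y}.
\]
Then $D_Y\ge(\#Y)^{-1/2}$, and $D_Y$ decreases when $Y$ is enlarged. Since $P_m^n=P_S$ reproduces constants and $\Lambda(x)=\sum_{y\in S}|K_S(x,y)|$,
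\begin{equation}\label{eq:LD}
\max\{1,D_S\}\le\Lambda\le\sqrt n\,D_S.
\end{equation}

Let $Y'=Y\cup\{y\}$ with $y\notin Y$. Subtracting the normal equations for $Y$ from those for $Y'$ gives $\langle P_{Y'}f-P_Yf,p\rangle_Y=(f(y)-P_{Y'}f(y))\,p(y)$ for all $p\in\PP_m$. This is the classical updating formula
\begin{equation}\label{eq:update}
P_{Y'}f=P_Yf+\big(f(y)-P_{Y'}f(y)\big)K_Y(\cdot,y).
\end{equation}

\subsection{Condition numbers and polynomial inequalities}
Since $P_m^n$ is an orthogonal projection for $\|\cdot\|_{n,2}$, we have $\kappa_2=\max_{0\ne p\in\PP_m}\|p\|/\|p\|_{n,2}$; see \cite[Lemma 2.3]{XZ}. If $p^*$ is the best $L^2(\rho)$ approximation to $f$ from $\PP_m$, then
\begin{equation}\label{eq:L2up}
\|f-P_m^nf\|\le e_m(f)+\kappa_2\|f-p^*\|_{n,2},\qquad
\mathbb E\|f-p^*\|_{n,2}^2=e_m(f)^2.
\end{equation}

For $\rho$ supported on $[-1,1]$, put $B(n,m):=\max_{0\ne p\in\PP_m}\|p\|_\infty/\|p\|_{n,\infty}$. By Markov's inequality $\|p'\|_\infty\le m^2\|p\|_\infty$, every $p\in\PP_m$ satisfies $|p|\ge\|p\|_\infty/2$ on a subinterval of length $1/(2m^2)$. Under the hypothesis of Corollary \ref{cor:norm}, this interval has measure at least $\mu_m:=A^{-1}(2m^2)^{-1/a}$. Together with \eqref{eq:LD}, this gives
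\begin{equation}\label{eq:kB}
B(n,m)\le\kappa_\infty\le\sqrt n\,B(n,m),\qquad
\tfrac12\sqrt{\mu_m}\,B(n,m)\le\kappa_2\le\sqrt n\,B(n,m).
\end{equation}

We also use Bernstein's growth estimate: if $p\in\PP_m$, then $|p(z)|\le r^m\|p\|_{\infty,J}$ inside the Bernstein ellipse of $J$ with parameter $r>1$. For $J'\Subset J$ it implies
\begin{equation}\label{eq:der}
\|p^{(k)}\|_{\infty,J'}\le(Cm)^k\|p\|_{\infty,J},\qquad k\ge0,\quad C=C(J,J').
\end{equation}
Indeed, for $1\le k\le m$ we have $|p|\le e^{k}\|p\|_{\infty,J}$ on circles of radius $ck/m$ centred in $J'$, and Cauchy's estimate applies.

Finally, we need the trigonometric Remez inequality \cite[Theorem 5.1.2]{BE}. If a trigonometric polynomial of degree at most $m$ is bounded by $1$ on $[-\pi,\pi]$ outside a set of measure at most $s\le\pi/2$, then it is bounded by $e^{4ms}$ everywhere.

\section{The reproducing kernel on separated points}\label{sec:ker}

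This section is deterministic. Let $m\ge1$ and $0<\eta\le1$. We call a pair $(Y,x)$ \emph{admissible} if
\begin{itemize}
\item $m+1\le\#Y\le n$ and $x\notin Y$;
\item the points of $Y\cup\{x\}$ lie in $[-1,1]$ and have mutual distances at least $\eta$;
\item $K_Y(\cdot,x)$ has degree exactly $m$.
\end{itemize}
For a given $Y$ the last condition excludes at most $m$ values of $x$, because the coefficient of $t^m$ in $K_Y(t,x)$ is a nonzero element of $\PP_m$. For an admissible pair put
\[
u:=K_Y(\cdot,x)/D_Y(x),\qquad\text{so that}\quad\|u\|_Y=1,\quad u(x)=D_Y(x).
\]
We shall use the following fact, which is checked by treating $|\zeta|\le2$ and $|\zeta|>2$ separately:
\begin{equation}\label{eq:elem}
|t|\le1,\quad |t-\zeta|\ge\epsilon,\quad 0<\epsilon\le1\quad\Longrightarrow\quad|t-\zeta|\ge\frac\epsilon3(1+|\zeta|).
\end{equation}

\subsection{Removing a zero}
The expansion \eqref{eq:expand} below is the classical one behind Gauss quadrature; see \cite[Chapter III]{Szego}. The essential point is the upper bound in \eqref{eq:goodzero}. It says that some zero of $u$ can be removed at polynomial cost, even when $u$ is exponentially large between the points of $Y$.

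\begin{lemma}\label{lem:zero}
Let $(Y,x)$ be admissible. The zeros $\zeta_1,\dots,\zeta_m$ of $u$ are real and simple. With $q_j(t):=(t-x)u(t)/(t-\zeta_j)$ we have
\begin{equation}\label{eq:expand}
K_Y(s,t)=u(s)u(t)+\sum_{j=1}^m\frac{q_j(s)q_j(t)}{\|q_j\|_Y^2},
\end{equation}
and
\begin{equation}\label{eq:goodzero}
\eta\le\min_{1\le j\le m}(1+|\zeta_j|)\|q_j\|_Y\le\frac{48}\eta.
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $Q(t):=(t-x)u(t)$ has degree $m+1$ and does not vanish identically on $Y$. By the reproducing property it is orthogonal to $\PP_{m-1}$. If $Q$ had fewer than $m$ sign changes on $\RR$, then the polynomial with simple zeros at those sign changes would lie in $\PP_{m-1}$ and would not be orthogonal to $Q$. So $Q$ has at least $m$ real zeros of odd multiplicity, and therefore all its $m+1$ zeros are real and simple.

The product of two distinct members of the list $u,q_1,\dots,q_m$ is $Q$ times an element of $\PP_{m-1}$. The list is thus an orthogonal basis of $\PP_m$, which gives \eqref{eq:expand}. On $Y$ we have $|q_j|\ge\eta|u|/(1+|\zeta_j|)$, which gives the lower bound in \eqref{eq:goodzero}. For the upper bound we distinguish two cases.

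\textbf{Case i.} Some $\zeta_j$ has distance at least $\eta/8$ from $Y$. By \eqref{eq:elem}, $|q_j|\le48|u|/(\eta(1+|\zeta_j|))$ on $Y$, as required.

\textbf{Case ii.} Every $\zeta_j$ is within $\eta/8$ of a point of $Y$. Since $\#Y>m$, some $y^*\in Y$ has distance at least $\eta/2$ from all the zeros. After a reflection we may assume that
\[
\sum_{j=1}^m\frac1{y^*-\zeta_j}\le0.
\]
Then there are zeros to the right of $y^*$. Let $\zeta_l$ be the first of them, let $y$ be the point of $Y$ within $\eta/8$ of $\zeta_l$, and put $v(t):=u(t)/(t-\zeta_l)$. We have $0<y-y^*\le\frac54(\zeta_l-y^*)$. Hence the numbers $s_j:=(y-y^*)/(y^*-\zeta_j)$ satisfy
\[
s_j\ge-\tfrac54\quad\text{for all }j,\qquad\sum_{j\ne l}s_j\le-s_l\le\tfrac54.
\]
Since $|1+s|\le e^s$ for $s\ge-5/4$, and $|u(y^*)|\le1$, it follows that
\[
|v(y)|=|v(y^*)|\prod_{j\ne l}|1+s_j|\le\frac2\eta\,e^{5/4}\le\frac7\eta.
\]
At the other points of $Y$ we have $|v|\le2|u|/\eta$. Thus $\|v\|_Y\le8/\eta$ and $\|q_l\|_Y\le16/\eta$. As $|\zeta_l|\le2$, this completes the proof.
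\end{proof}

\subsection{The direction of the kernel}
We record the direction of $K_Y(\cdot,y)$ by its logarithmic derivative at $x$,
\[
H(y):=\frac{\partial_sK_Y(s,y)|_{s=x}}{K_Y(x,y)},\qquad u(y)\ne0.
\]

\begin{lemma}\label{lem:turn}
Let $(Y,x)$ be admissible.
\begin{enumerate}
\item[(i)] For every $h\in\RR$ there are $2m+1$ intervals of length $2\eta$ such that all $y\in[-1,1]$ outside them satisfy
\begin{equation}\label{eq:turn}
|u(y)|\ge\frac{\eta^2}{7n},\qquad|H(y)-h|\ge\frac{\eta^3}{48^2}.
\end{equation}
\item[(ii)] If $y\in[-1,1]\setminus Y$ and $|y-x|\ge\eta$, then $D_Y(x)\le96\eta^{-3}D_{Y\cup\{y\}}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $w_j:=\|q_j\|_Y^{-2}$. Suppose that $y$ has distance at least $\eta$ from every $\zeta_j$, which excludes $m$ intervals of length $2\eta$. By \eqref{eq:expand}, \eqref{eq:elem} and the lower bound in \eqref{eq:goodzero},
\[
\frac1n\le K_Y(y,y)=u(y)^2\Big(1+\sum_{j=1}^m\frac{w_j(y-x)^2}{(y-\zeta_j)^2}\Big)\le\frac{37n}{\eta^4}\,u(y)^2.
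\]
This is the first inequality in \eqref{eq:turn}.

Since $q_j(x)=0$ and $q_j'(x)=u(x)/(x-\zeta_j)$, the expansion \eqref{eq:expand} also gives
\[
H(y)=\frac{u'(x)}{u(x)}+\sum_{j=1}^mw_j\Big(\frac1{x-\zeta_j}-\frac1{y-\zeta_j}\Big).
\]
By the upper bound in \eqref{eq:goodzero}, on $[-1,1]\setminus\{\zeta_1,\dots,\zeta_m\}$ we have
\[
H'(y)=\sum_{j=1}^m\frac{w_j}{(y-\zeta_j)^2}\ge\max_j\frac{w_j}{(1+|\zeta_j|)^2}\ge\frac{\eta^2}{48^2}.
\]
This set has at most $m+1$ components. In each of them, the second inequality in \eqref{eq:turn} can fail only on an interval of length at most $2\eta$.

(ii) Let $j$ attain the minimum in \eqref{eq:goodzero}, and put $p(t):=(t-y)u(t)/(t-\zeta_j)\in\PP_m$. Then $p(y)=0$, so
\[
\|p\|_{Y\cup\{y\}}\le\frac2\eta\|q_j\|_Y,\qquad|p(x)|\ge\frac{\eta D_Y(x)}{1+|\zeta_j|}.
\]
Dividing and using \eqref{eq:goodzero} gives the claim.
\end{proof}

\section{The proof of Theorem \ref{thm:main} and Corollary \ref{cor:norm}}\label{sec:main}

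Under the hypotheses of Theorem \ref{thm:main}, put
\[
\varepsilon:=\frac{\delta^2}{8n^2},\qquad\eta:=\Big(\frac\varepsilon{2A}\Big)^{2/a}.
\]
Since $n\ge3$, we have $(\delta/(An))^{10/a}\le\eta\le1$. The quantities compared in the theorem do not change if all points are multiplied by $\sqrt\eta$ and $f$ is rescaled accordingly. After this rescaling, regularity gives the following property.
\begin{equation}\label{eq:scaled}
\begin{gathered}
\text{Both $\rho$ and $\nu$ give mass at most $\varepsilon$ to $\RR\setminus[-1,1]$}\\
\text{and to every interval of length $2\eta$.}
\end{gathered}
\end{equation}
We work with the rescaled points until the theorem is proved. Write
\[
W:=\frac{\eta^6}{4\cdot10^4\,n^{5/2}}\,\Lambda(x_0)R_m^n(f).
\]
We first show that $P_Sf$ stays away from any fixed polynomial.

\begin{lemma}\label{lem:fixed}
For every deterministic $p\in\PP_m$,
\[
\Pr\big(|P_Sf(x_0)-p(x_0)|<W\big)\le4n^2\varepsilon.
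\]
\end{lemma}

\begin{proof}
For $1\le i\le n$ put $Y_i:=S\setminus\{x_i\}$ and $g_i:=P_{Y_i}f-p$, and put $g_0:=P_Sf-p$. Let $h_i:=g_i'(x_0)/g_i(x_0)$, with $h_i:=0$ if $g_i(x_0)=0$. Consider the following events.
\begin{itemize}
\item[$E_1$:] The points $x_0,\dots,x_n$ lie in $[-1,1]$ and have mutual distances at least $\eta$.
\item[$E_2$:] For each $0\le i\le n$ with $g_i\not\equiv0$, all complex zeros of $g_i$ have distance at least $\eta$ from $x_0$.
\item[$E_3$:] For each $1\le i\le n$ such that $(Y_i,x_0)$ is admissible, \eqref{eq:turn} holds for this pair with $y=x_i$ and $h=h_i$.
\end{itemize}
The polynomials $g_0,\dots,g_n$ are independent of $x_0$. For $i\ge1$, the triple $(Y_i,x_0,h_i)$ is independent of $x_i$. By \eqref{eq:scaled} and Lemma \ref{lem:turn}(i), the probability that one of the three events fails is at most
\[
\Big(n+1+\frac{n(n+1)}2+(n+1)m+n(2m+1)\Big)\varepsilon\le4n^2\varepsilon.
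\]
Because $\nu$ has no atoms and $n-1\ge m+1$, all pairs $(Y_i,x_0)$ are almost surely admissible on $E_1$.

Assume that all three events hold, and fix $i\ge1$. Let $u$ and $H$ belong to the pair $(Y_i,x_0)$, and put
\[
z:=\big(f(x_i)-P_Sf(x_i)\big)D_{Y_i}(x_0)\,u(x_i).
\]
Evaluating \eqref{eq:update} and its derivative at $x_0$ gives
\[
g_0(x_0)=g_i(x_0)+z,\qquad g_0'(x_0)=g_i'(x_0)+zH(x_i).
\]
On $E_2$ we have $g_i'(x_0)=h_ig_i(x_0)$, $|h_i|\le m/\eta$ and $|g_0'(x_0)|\le(m/\eta)|g_0(x_0)|$. These statements remain true if $g_i$ or $g_0$ vanishes identically. Therefore
\[
|z|\,|H(x_i)-h_i|=|g_0'(x_0)-h_ig_0(x_0)|\le\frac{2m}\eta|g_0(x_0)|.
\]
By $E_3$, and since $D_{Y_i}\ge D_S\ge\Lambda/\sqrt n$,
\[
|g_0(x_0)|\ge\frac\eta{2n}\cdot\frac{\eta^3}{48^2}\cdot\frac{\eta^2}{7n}\cdot\frac{\Lambda(x_0)}{\sqrt n}\,|f(x_i)-P_Sf(x_i)|.
\]
Maximizing over $i$ gives $|g_0(x_0)|\ge W$.
\end{proof}

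\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $S'$ be a copy of $S$ that is independent of $(S,x_0)$. Let $F$ be the event $|f(x_0)-P_Sf(x_0)|<W/2$. Define $W'$ and $F'$ in the same way from $S'$ and the same point $x_0$. On $F\cap F'$,
\[
|P_Sf(x_0)-P_{S'}f(x_0)|<\max\{W,W'\}.
\]
Apply Lemma \ref{lem:fixed} conditionally on $S'$ with $p=P_{S'}f$, and then with $S$ and $S'$ exchanged. This gives $\Pr(F\cap F')\le8n^2\varepsilon=\delta^2$. Given $x_0$, the events $F$ and $F'$ are independent and equally likely. Hence
\[
\Pr(F)^2\le\mathbb E\big[\Pr(F\mid x_0)^2\big]=\Pr(F\cap F')\le\delta^2.
\]
Finally $8\cdot10^4n^{5/2}\eta^{-6}\le n^{14}(An/\delta)^{60/a}\le M$, which proves (i).

(ii) For $0\le j\le n$ put $Z_j:=\{x_0,\dots,x_n\}\setminus\{x_j\}$ and $r_j:=\|f-P_{Z_j}f\|_{Z_j}$, so that $Z_0=S$. When $\nu=\rho$ the $r_j$ are exchangeable, so $r_0$ is their strict minimum with probability at most $1/(n+1)$. Thus, with probability at least $1-\delta-1/(n+1)$, the event $E_1$ holds and $r_j\le r_0$ for some $j\ge1$.

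In that case the polynomial $P_{Z_j}f-P_Sf$ has norm at most $2r_0$ on $Y_j=Z_j\cap S$. Since $x_0\in Z_j$, Lemma \ref{lem:turn}(ii) gives
\[
|f(x_0)-P_Sf(x_0)|\le r_j+2r_0D_{Y_j}(x_0)\le r_0\big(1+192\eta^{-3}D_S(x_0)\big).
\]
By \eqref{eq:LD} and $r_0\le\sqrt n\,R_m^n(f)$, the right side is at most $193\eta^{-3}\sqrt n\,\Lambda(x_0)R_m^n(f)$. As $193\eta^{-3}\sqrt n\le M$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
The measure $\rho$ is $(A,a)$-regular. Apply Theorem \ref{thm:main}(i) with $\nu=\rho$ and with $\delta\mu_m/2$ in place of $\delta$. The corresponding factor satisfies $M\le(n/\delta)^C$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the set of points $x_0$ at which the lower bound fails has measure at most $\mu_m/2$.

We have $\Lambda\ge|p|/\|p\|_{n,\infty}$ for every nonzero $p\in\PP_m$. Hence $\Lambda\ge B(n,m)/2$ on an interval of measure at least $\mu_m$. Integrating over the part of this interval where the lower bound holds, we get
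\[
\|f-P_m^nf\|\ge\Big(\frac{\mu_m}2\Big)^{1/2}\frac{B(n,m)R_m^n(f)}{2M}.
\]
The claim now follows from \eqref{eq:kB}.
\end{proof}

\section{The size of the condition number and of the residual}\label{sec:size}

From now on $m\to\infty$ and $n=n(m)$. We write \emph{w.h.p.} for ``with probability tending to one''.

\subsection{Bounds for $B(n,m)$}
For a modified Jacobi measure with $\gamma>-1/2$, put
\[
\lambda:=\Big(\frac{m^{2(1+\gamma)}}n\Big)^{\frac1{1+2\gamma}}=m\Big(\frac mn\Big)^{\frac1{1+2\gamma}}.
\]
This is the exponent found for deterministic points in \cite{CR,APS}. Part (i) of the next lemma is a variant of \cite[Lemma 3.1]{XZ}. We include proofs because we need the exponent up to a constant factor.

\begin{lemma}\label{lem:B}
Let $\rho$ be a modified Jacobi measure with $\gamma>-1/2$, and let $n/m\to\infty$. There are constants $c,C$ depending only on $\rho$ with the following properties.
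\begin{enumerate}
\item[(i)] If $\lambda\to\infty$, then $B(n,m)\ge e^{c\lambda}$ w.h.p.
\item[(ii)] $B(n,m)\le\exp\big(C(\lambda+\sqrt{\log m})\big)$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry assume $\gamma=\alpha$. Let $d:=\lceil C_1m/\lambda\rceil$, $h:=d^{-2}$, $I:=[1-h,1]$ and $k:=\lfloor m/(20d)\rfloor\asymp\lambda$. The expected number of samples in $I$ is at most
\[
Cnd^{-2-2\gamma}\le CC_1^{-1-2\gamma}m/d,
\]
which is at most $k/2$ when the constant $C_1$ is large. By Chebyshev's inequality, w.h.p.\ there are points $y_1,\dots,y_k\in I$ that include all samples in $I$.

The polynomial $T(x):=T_{10d}\big(\frac{2x+h}{2-h}\big)$ is bounded by $1$ on $[-1,1-h]$. On $I$ it increases from $1$ to a value $L\ge1+(10d)^2h=101$. Put
\[
p:=T^k\prod_{j=1}^k\big(T-T(y_j)\big)\in\PP_m.
\]
Then $\|p\|_{n,\infty}\le(L+1)^k$. A monic polynomial of degree $k$ has modulus at least $(L/8)^k$ somewhere on $[L/2,L]$, so $\|p\|_\infty\ge(L^2/16)^k$. Hence $B(n,m)\ge6^k$.

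(ii) Write $x=\cos\theta$ and divide $[0,\pi]$ into $13m$ equal cells. The $j$th cell from the nearer endpoint has probability at least $cm^{-1}(j/m)^{1+2\gamma}$. So the expected number of cells without a sample is at most
\[
2\sum_{j\ge1}\exp\big(-c(j/\lambda)^{1+2\gamma}\big)\le C\lambda.
\]
The events that two different cells are empty are negatively correlated, so the variance of this number is at most its mean. Put $k:=\lceil C_2(\lambda+\sqrt{\log m})\rceil=o(m)$ with $C_2$ large. Then w.h.p.\ there are $\theta_1,\dots,\theta_k$ that include the midpoints of all empty cells and their negatives.

Let $d:=\lfloor m/k\rfloor$ and
\[
\Phi(\theta):=\Big(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\Big)^2,\qquad
\Psi(\theta):=\prod_{j=1}^k\big(1-\Phi(\theta-\theta_j)\big).
\]
Then $\Psi$ is a trigonometric polynomial of degree at most $m$, with $0\le\Psi\le1$ and $\Psi(\theta_j)=0$. For $|\theta|\le\pi$ we have $1-\Phi(\theta)\ge c\min\{1,d^2\theta^2\}$ and $\Phi(\theta)\le\pi^2/(d\theta)^2$. Hence $\int_{-\pi}^\pi\log(1/\Psi)\le Ck/d$, and so $\Psi\ge e^{-k}$ outside a set of measure $Ck/m$.

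Let $p\in\PP_m$ with $\|p\|_{n,\infty}\le1$. The trigonometric polynomial $p(\cos\theta)\Psi(\theta)$ has degree at most $2m$. Every $\theta$ is within $1/(4m)$ of a point where its modulus is at most $1$. By Bernstein's derivative inequality it is bounded by $2$. Thus $|p(\cos\theta)|\le2e^k$ outside a set of measure $Ck/m$, and the Remez inequality gives $\|p\|_\infty\le e^{Ck}$.
\end{proof}

\subsection{Small residuals force smoothness}
Away from the endpoints there is no instability. For equispaced points, Rakhmanov \cite{Rakhmanov} proved a sharp form of this fact. The following simple version suffices here.

\begin{lemma}\label{lem:interior}
Let $J'\Subset J$ be compact intervals. There is $c>0$ such that, if $m\ge1$ and $Y\subset J$ meets every subinterval of $J$ of length $c/m$, then $\|p\|_{\infty,J'}\le2\sup_Y|p|$ for all $p\in\PP_m$.
\end{lemma}

\begin{proof}
We may assume $J=[-1,1]$ and $J'\subset[-1+3b,1-3b]$ with $b>0$. Fix $x\in J'$ and $p\ne0$, and let $I:=[x-b/2,x+b/2]$. By Bernstein's growth estimate, $\|p\|_{\infty,J}\le C_b^m\|p\|_{\infty,I}$. Choose an integer $L$ with $C_b(1-b^2/4)^L<(1-b^2/16)^L$, and put
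\[
q(t):=p(t)\big(1-(t-x)^2/4\big)^{Lm}.
\]
The maximum of $|q|$ on $J$ is then attained within distance $b$ of $x$. By \eqref{eq:der}, $|q'|\le Cm\|q\|_{\infty,J}$ on $[-1+b,1-b]$. So for small $c$, some $y\in Y$ satisfies $|q(y)|\ge\|q\|_{\infty,J}/2$. Therefore $|p(x)|=|q(x)|\le2|q(y)|\le2|p(y)|$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Suppose that $\rho$ has a density bounded away from zero on each compact subset of an open interval $U$, and that $n/(m\log m)\to\infty$. Let $f$ be a Borel function with
\[
\liminf_{m\to\infty}\Pr\big(R_m^n(f)\le r_m\big)>0.
\]
Then, after a modification on a null set, the following hold.
\begin{enumerate}
\item[(i)] If $r_m=m^{-k-2}$ with an integer $k\ge0$, then $f\in C^k(U)$.
\item[(ii)] If $r_m=\exp(-bm^{1/\sigma})$ with $b>0$ and $\sigma>1$, then $f\in G^\sigma(U)$.
\item[(iii)] If $r_m=e^{-m}$ and $U=\RR$, then $f$ is entire.
\end{enumerate}
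\end{lemma}

\begin{proof}
Fix intervals $J\Subset J_1\Subset J_2\Subset U$. Since $n/(m\log m)\to\infty$, a union bound shows that w.h.p.\ the first $\lfloor n/2\rfloor$ samples meet every subinterval of $J_2$ of length $c/m$, with $c$ from Lemma \ref{lem:interior} for $J_1\Subset J_2$. Hence there is $\delta>0$ such that, for each large $m$, we can fix a realization $S_1$ of these samples that has this property and satisfies
\[
\Pr\big(R_m^n(f)\le r_m\mid S_1\big)\ge\delta.
\]
In particular there is $p_m\in\PP_m$ with $|f-p_m|\le r_m$ on $S_1$. Fix it, and put
\[
V_m:=\{x\in J_1:|f(x)-p_m(x)|>5r_m\}.
\]

Suppose that the remaining samples are such that $R_m^n(f)\le r_m$. Then $|P_m^nf-p_m|\le2r_m$ on $S_1$, and so $|P_m^nf-p_m|\le4r_m$ on $J_1$. Consequently no sample lies in $V_m$. This shows that $(1-\rho(V_m))^{n/2}\ge\delta$, so $V_m$ has Lebesgue measure $O(1/n)=o(1/m)$.

It follows that $p_m\to f$ in measure on $J_1$. Also, Lemma \ref{lem:interior} applies to $Y=J_1\setminus(V_m\cup V_{m+1})$ for large $m$, and gives
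\begin{equation}\label{eq:tele}
\|p_{m+1}-p_m\|_{\infty,J}\le20r_m.
\end{equation}
Thus $f=p_{m_0}+\sum_{m\ge m_0}(p_{m+1}-p_m)$ almost everywhere on $J$.

We finish as in Bernstein's inverse theorems. By \eqref{eq:der} and \eqref{eq:tele}, on any $J'\Subset J$ the series of $j$th derivatives is dominated by $C^{j+1}\sum_mm^jr_m$. In case (i) this is finite for $j\le k$. In case (ii) it is at most $C^{j+1}(j!)^\sigma$, with a new $C$. In case (iii) take $J=[-L,L]$. By Bernstein's growth estimate, the series converges locally uniformly inside the Bernstein ellipse of $J$ with parameter $e$, which contains the disc $|z|<L$. Since $J$ is arbitrary, the lemma follows.
\end{proof}

\section{The proof of Theorems \ref{thm:rate}, \ref{thm:gevrey} and \ref{thm:hermite}}\label{sec:app}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Note that $\lambda=(N_m/n)^{1/(1+2\gamma)}\log m$.

(ii) By Lemma \ref{lem:smooth}(i), there is a subsequence along which $R_m^n(f)>m^{-k-2}$ w.h.p. Apply Corollary \ref{cor:norm} with $\delta=1/n$, together with \eqref{eq:kB} and Lemma \ref{lem:B}(i). Since $n\le m^{2(1+\gamma)}$ for large $m$, along this subsequence we have w.h.p.
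\[
\|f-P_m^nf\|\ge m^{-C_0-k-2}e^{c_0\lambda},
\]
where $C_0$ and $c_0$ depend only on $\rho$. If $n\le cN_m$ with $c$ small, the right side is at least $m$.

(i) If $n\ge CN_m$ with $C$ large, Lemma \ref{lem:B}(ii) gives $B(n,m)\le m^{s/2}$ w.h.p. By \eqref{eq:L2up}, it suffices to prove that
\begin{equation}\label{eq:k2}
\kappa_2\le(\log m)^{O(1)}B(n,m)\quad\text{w.h.p.}
\end{equation}
We use a truncated form of the argument in \cite{CDL}. Let $v(x)\in\RR^{m+1}$ be the vector of values of an orthonormal basis of $\PP_m$ in $L^2(\rho)$. Put $L:=\log^2m$ and $Z:=\{x\in[-1,1]:|v(x)|^2>n/L\}$. The matrices
\[
\frac1n\Big(\mathbf 1_{\{x_i\notin Z\}}v(x_i)v(x_i)^\top+\int_Zvv^\top d\rho\Big),\qquad1\le i\le n,
\]
are independent and positive semidefinite. They have norm at most $2/L$, and their expectations sum to the identity. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, the smallest eigenvalue of their sum is at most $1/2$ with probability at most $(m+1)e^{-L/16}$. So w.h.p., for all $p\in\PP_m$,
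\begin{equation}\label{eq:trunc}
\|p\|^2\le2\|p\|_{n,2}^2+2\rho(Z)\|p\|_\infty^2\le2\big(1+n\rho(Z)B(n,m)^2\big)\|p\|_{n,2}^2.
\end{equation}

The standard estimate for Jacobi Christoffel functions \cite[\S6.3]{Nevai}, together with $g\ge c_1$, gives
\[
|v(x)|^2\le Cm\big(\sqrt{1-x}+1/m\big)^{-1-2\alpha},\qquad0\le x\le1.
\]
Here $mL/n\to0$. If $\alpha\le-1/2$, then $Z\cap[0,1]$ is empty for large $m$. If $\alpha>-1/2$, then $\sqrt{1-x}\le C(mL/n)^{1/(1+2\alpha)}$ on $Z\cap[0,1]$. As $\alpha\le\gamma$, this yields
\[
n\rho(Z\cap[0,1])\le CmL\Big(\frac{mL}n\Big)^{\frac1{1+2\alpha}}\le C\lambda L^{1+\frac1{1+2\gamma}}\le(\log m)^{O(1)}.
\]
The interval $[-1,0]$ is treated in the same way. Now \eqref{eq:trunc} gives \eqref{eq:k2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gevrey}]
Here $\lambda\asymp m^{1/\sigma}$. By Lemma \ref{lem:B} and \eqref{eq:kB}, both $\log\kappa_2$ and $\log\kappa_\infty$ are of order $m^{1/\sigma}$ w.h.p.

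(i) By Lemma \ref{lem:smooth}(ii), we can choose $m_1<m_2<\cdots$ such that for $m=m_j$,
\[
\Pr\big(R_m^n(f)\le\exp(-m^{1/\sigma}/j)\big)\le1/j.
\]
Along this sequence, Corollary \ref{cor:norm} with $\delta=1/n$ gives w.h.p.
\[
\log\|f-P_m^nf\|\ge\log\kappa_2-m^{1/\sigma}/j-O(\log m).
\]
On the other hand, \eqref{eq:L2up} gives $\log\|f-P_m^nf\|\le\log\kappa_2+\log m$ w.h.p. This proves (i).

(ii) Jackson's theorem gives $\inf_{p\in\PP_m}\|f-p\|_\infty\le(C/m)^k\|f^{(k)}\|_\infty$ for $1\le k\le m$, with $C$ absolute. Taking $k=\lfloor cm^{1/\sigma'}\rfloor$ with $c$ small bounds the right side by $Ce^{-k}$. Since $1/\sigma'>1/\sigma$, the claim follows from \eqref{eq:leb}.
\end{proof}

\begin{remark}\label{rem:abs}
For $f(x)=|x|$, Theorems \ref{thm:rate}(ii) and \ref{thm:gevrey}(i) hold along the full sequence. To see this, let $L$ be a large integer and choose $q\in\PP_{Lm}$ with $\|f-q\|_\infty\le C/(Lm)$. Lemma \ref{lem:interior}, applied to $P_m^nf-q$, gives w.h.p.
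\[
\|f-P_m^nf\|_{\infty,[-1/2,1/2]}\le2R_m^n(f)+\frac{3C}{Lm}.
\]
By Bernstein's classical lower bound for the approximation of $|x|$, the left side is at least $c/m$. Thus $R_m^n(f)\ge c/(4m)$ w.h.p., and this replaces Lemma \ref{lem:smooth} in both proofs.

In general a subsequence is needed. The lacunary series $f=\sum_jm_j^{-1/2}T_{m_j}$, with $m_{j+1}\ge\exp(m_j^2)$, is not in $C^1(-1,1)$. Yet in the range of Theorem \ref{thm:rate}(ii), its error tends to zero in probability along $m=m_j$, by \eqref{eq:leb}, \eqref{eq:kB} and Lemma \ref{lem:B}(ii).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:hermite}]
Let $\nu$ be the uniform measure on $I:=[\sqrt m,\sqrt m+1]$. For large $m$, both $\rho$ and $\nu$ are $(n,1)$-regular. Apply Theorem \ref{thm:main}(i) with $\delta=1/n$. By Fubini's theorem and Markov's inequality, with probability at least $1-2/n$ the inequality
\[
|f(x)-P_m^nf(x)|\ge n^{-240}\Lambda(x)R_m^n(f)
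\]
holds on a subset of $I$ of Lebesgue measure at least $1/2$.

W.h.p.\ all samples satisfy $|x_i|\le2\sqrt{\log n}\le2\sqrt{cm}$. Testing $\Lambda$ with the polynomial $x^m$ then gives $\Lambda\ge(4c)^{-m/2}$ on $I$. The Gaussian density is at least $(2\pi)^{-1/2}e^{-2m}$ on $I$. Hence w.h.p.
\[
\|f-P_m^nf\|\ge\tfrac13e^{-m}e^{-240cm}(4c)^{-m/2}R_m^n(f)\ge e^{2m}R_m^n(f),
\]
provided $c$ is a small enough absolute constant. If $f$ is not entire, Lemma \ref{lem:smooth}(iii) provides a subsequence along which $R_m^n(f)>e^{-m}$ w.h.p. This completes the proof.
\end{proof}

\begin{remark}\label{rem:hermite}
For comparison we recall the sufficient condition; a similar moment computation appears in \cite{GY}. The orthonormal Hermite polynomials satisfy $\|h_j\|_{L^4(\rho)}^2\le3^j$, by hypercontractivity. So the Gram matrix $\mathbf G=(n^{-1}\langle h_j,h_k\rangle_S)_{0\le j,k\le m}$ obeys
\[
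\mathbb E\|\mathbf G-\mathbf I\|_F^2\le\frac1n\Big(\sum_{j=0}^m3^j\Big)^2\le\frac{9^{m+1}}n
\]
in the Frobenius norm. If $n\ge10^m$, then $\kappa_2=\lambda_{\min}(\mathbf G)^{-1/2}\to1$ in probability. By \eqref{eq:L2up}, $P_m^nf$ then converges for every $f\in L^2(\rho)$.
\end{remark}

\end{document}
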